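\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{url}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\View}{\operatorname{View}}

\title{Private Learning on Networks: A Proof by a Single Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that learn a model together over a network may expose their private objective functions. In the function sharing algorithm of Gade and Vaidya, neighbors first exchange arbitrary functions, which disguise the individual objectives and cancel in the sum. Their main theorem states that this preserves privacy against any passive coalition smaller than the vertex connectivity of the network. We give a proof of about ten lines. To explain the coalition's observations by other objectives, we walk through the agents outside the coalition and correct each one on the link by which we leave it. The last agent needs no correction, because the sum is conserved. The proof uses only addition and subtraction, and relies on no earlier result.
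\end{abstract}

\section{Introduction}

In distributed learning, each agent derives an objective function from its own data, and the agents minimize the sum by exchanging estimates. These estimates can reveal the local gradients, and hence the objectives. Gade and Vaidya \cite{gv} proposed \emph{function sharing} as a remedy, adapting the secure aggregation protocol of Abbe, Khandani and Lo \cite{abbe}. (Private summation on incomplete networks was studied earlier by Kreitz, Dam and Wikstr\"om \cite{kdw}.) The main result of \cite{gv}, Theorem~3 there, says that on a sufficiently connected network a coalition cannot rule out any division of the remaining aggregate among the other agents. This report asks: \textit{how little is needed to prove it?}

The proofs known to us, for this theorem and its statistical variants, are \emph{linear algebraic}. The original proof writes the obfuscation with an incidence matrix and removes the coalition's columns. It splits the remaining columns into a spanning tree and extra edges, quotes the linear independence of the tree columns, and applies a pseudoinverse.\footnote{Two further checks are left implicit there. The tree system is overdetermined, so its consistency must be derived from the equality of the aggregates. The pseudoinverse has fractional entries, so the solution must also be shown to lie in the admissible group. Our proof needs no separate argument for either point.} Gupta, Katz and Chopra \cite{gkc1,gkc2} treat uniform masks modulo an integer and modulo one. They start from the rank of the incidence matrix and add the edges outside a spanning tree by induction. Gupta, Gade, Chopra and Vaidya \cite{ggcv} use the generalized inverse of the Laplacian to get a quantitative bound for Gaussian masks, which we do not reprove.

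The ideas closest to ours are \emph{combinatorial}. Changing the mask on one unobserved link is a standard way to show that a single input cannot be identified; see, for example, Maithripala and Lin \cite[Theorem~3]{ml}. The graph fact behind the theorem is classical: on a connected graph, demands with sum zero can be met by a flow. One usual proof joins every vertex to a root and adds up flows along these paths (cf.\ \cite[Proposition~2.7]{hatcher}). Another roots a spanning tree, corrects children before parents, and settles the root by conservation. This way of pushing a defect to one last vertex is folklore in parity problems, e.g.\ \cite{usaco}, and our proof is a variant of it. We claim none of these ideas as new.

\subsection{Contributions}
\begin{enumerate}
\item We prove the privacy theorem of \cite{gv}, for every admissible group of functions, by repeating one assignment along one walk. No matrix, rank theorem or pseudoinverse appears.
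\item We also drop the bookkeeping of the combinatorial arguments, which is a smaller saving. There is no family of path flows to superpose, and no tree or elimination order to construct. Such an order serves to protect the agents already corrected. We observe that they need no protection: a walk that disturbs an agent again also corrects it again on leaving. Any walk through all the agents outside the coalition therefore works.
\item The same argument gives the perfect privacy theorems of \cite{gkc1,gkc2} and identifies what is lost when the connectivity condition fails.
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:problem} fixes the model and Section~\ref{sec:algo} recalls the algorithm. Both follow \cite{gv}. The proof and its consequences are in Section~\ref{sec:privacy}.

\subsection{Notation}
The network is a connected graph $\mathcal G=(\mathcal V,\mathcal E)$ on $S$ agents. Each communication link appears in $\mathcal E$ in both directions, $(I,J)$ and $(J,I)$. The set of neighbors of $I$, excluding $I$ itself, is $\mathcal N_I$. A \emph{walk} is a finite sequence of agents in which consecutive agents are neighbors; agents and links may repeat. Bold letters denote tuples of functions. We write $t$ for the bound on the coalition size, which is called $f$ in \cite{gv}.

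\section{Problem Formulation}\label{sec:problem}

Agent $I$ holds a private objective function $f_I:\mathbb R^D\to\mathbb R$. The agents wish to minimize the convex aggregate $f=\sum_I f_I$ over a non-empty, compact, convex set $\mathcal X$. The possible objectives form the \emph{admissible function set} $\mathcal F$.

\begin{assumption}[Assumption~3 of \cite{gv}]\label{as:group}
$(\mathcal F,+)$ is an Abelian group.
\end{assumption}

Polynomials of bounded degree are an example. The convexity and gradient assumptions of \cite{gv} serve convergence, and our proofs do not use them.

\subsection{Adversary Model}
A \emph{coalition} is a set $\mathcal A\subsetneq\mathcal V$ of passive-curious adversaries, who obey the protocol and pool what they see. The other agents are \emph{good}. The coalition knows the topology, the parameters of the algorithm, its own objectives, and every secure message that a member sends or receives. It also observes the states of all agents at all iterations. Its computing power is unlimited.

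\subsection{Privacy Definitions}

\begin{definition}[Privacy, Definition~2 of \cite{gv}]\label{def:privacy}
Given the true objectives $\mathbf f\in\mathcal F^S$, a \emph{candidate} is a tuple $\mathbf h\in\mathcal F^S$ such that\footnote{The second condition is unavoidable, since adversaries know their own objectives. It is tacit in \cite{gv} and explicit in \cite[Section~VI]{gv2}.}
\[
\sum_{I\in\mathcal V}h_I=\sum_{I\in\mathcal V}f_I
\qquad\text{and}\qquad
h_I=f_I\quad\text{for all } I\in\mathcal A .
\]
An algorithm is \emph{privacy preserving} against $\mathcal A$ if, for every execution and every candidate $\mathbf h$, some execution with objectives $\mathbf h$ gives the coalition the same observations.
\end{definition}

\section{Privacy Preserving Distributed Optimization Algorithm}\label{sec:algo}

Each agent $I$ securely sends an arbitrary function $R_{I,J}\in\mathcal F$ to each neighbor $J$, and then forms the \emph{obfuscated function}
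\begin{equation}\label{eq:obf}
\hat f_I=f_I+\sum_{J\in\mathcal N_I}\bigl(R_{J,I}-R_{I,J}\bigr).
\end{equation}
From then on it uses only $\hat f_I$, as shown in Algorithm~\ref{alg:fs}.

\begin{algorithm}[h]
\caption{Function sharing \cite{gv}}\label{alg:fs}
\begin{algorithmic}[1]
\State Parameters: initial states $x^I_1$, doubly stochastic weights $B_k$, step sizes $\alpha_k$
\State Each agent $I$ sends $R_{I,J}$ to each $J\in\mathcal N_I$ and computes $\hat f_I$ by Eq.~\ref{eq:obf}
\For{$k=1,2,\ldots$ and each agent $I$}
\State $v^I_k=\sum_{J\in\mathcal N_I\cup\{I\}}B_k[I,J]\,x^J_k$
\State $x^I_{k+1}=\mathcal P_{\mathcal X}\bigl[v^I_k-\alpha_k\nabla\hat f_I(v^I_k)\bigr]$ \Comment{$\mathcal P_{\mathcal X}$ is projection onto $\mathcal X$}
\EndFor
\end{algorithmic}
\end{algorithm}

With the parameters held fixed, an execution is a pair $(\mathbf f,\mathbf R)$, and all its states are determined by the obfuscated functions. As in \cite{gv}, we grant the coalition these functions outright. Everything it observes is then determined by
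\[
\View(\mathbf f,\mathbf R)=\Bigl((f_I)_{I\in\mathcal A},\ \ (R_{I,J})_{I\in\mathcal A\text{ or }J\in\mathcal A},\ \ (\hat f_I)_{I\in\mathcal V}\Bigr).
\]

\begin{remark}[Invariant Aggregate]
Each $R_{I,J}$ occurs in Eq.~\ref{eq:obf} with a minus sign at $I$, with a plus sign at $J$, and nowhere else. So in every execution
\begin{equation}\label{eq:sum}
\sum_{I\in\mathcal V}\hat f_I=\sum_{I\in\mathcal V}f_I .
\end{equation}
\end{remark}

Convergence of the iterates is a separate result, which \cite{gv} quotes from \cite{gvconv}. We neither use nor reprove it.

\section{Privacy Results}\label{sec:privacy}

\subsection{Privacy Guarantees}

\begin{definition}[$t$-admissible topology]
The graph $\mathcal G$ is \emph{$t$-admissible} if its vertex connectivity exceeds $t$, that is, if deleting at most $t$ agents never disconnects it.
\end{definition}

\begin{theorem}[Theorem~3 of \cite{gv}]\label{th:main}
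If $\mathcal G$ is $t$-admissible, then Algorithm~\ref{alg:fs} is privacy preserving against every coalition $\mathcal A$ of at most $t$ agents.
\end{theorem}

\begin{proof}
Fix an execution $(\mathbf f,\mathbf R)$ and a candidate $\mathbf h$. We start with $\mathbf G=\mathbf R$ and edit $\mathbf G$. Let $\hat h_I$ be the current obfuscated function of agent $I$ in $(\mathbf h,\mathbf G)$, and call $I$ \emph{correct} if $\hat h_I=\hat f_I$.

Since $\mathcal G-\mathcal A$ is connected, it has a walk that visits every good agent. Follow the walk, and at each step $I\to J$ set
\begin{equation}\label{eq:step}
G_{I,J}\ \leftarrow\ G_{I,J}+\bigl(\hat h_I-\hat f_I\bigr).
\end{equation}
The new value lies in the group $\mathcal F$. By Eq.~\ref{eq:obf}, the step makes $I$ correct and affects only $I$ and $J$.

The adversaries are correct from the start, and their links are never edited. Every good agent other than the walk's final agent is correct when the walk leaves it for the last time, and is not affected afterwards. The final agent is then correct as well, because Eq.~\ref{eq:sum} gives
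\[
\sum_I\hat h_I=\sum_I h_I=\sum_I f_I=\sum_I\hat f_I .
\]
Hence $\View(\mathbf h,\mathbf G)=\View(\mathbf f,\mathbf R)$.
\end{proof}

Nothing in the rest of this report is needed for Theorem~\ref{th:main}.

\begin{example}
Let the good agents form a star with center $1$ and leaves $2,3,4$, and let one adversary be adjacent to all four. This topology is $1$-admissible. Put $d_I=h_I-f_I$. Along the walk $2,1,3,1,4$, Eq.~\ref{eq:step} gives
\begin{align*}
G_{2,1}&=R_{2,1}+d_2, & G_{1,3}&=R_{1,3}+d_1+d_2,\\
G_{3,1}&=R_{3,1}+d_1+d_2+d_3, & G_{1,4}&=R_{1,4}+d_1+d_2+d_3 .
\end{align*}
Agent $1$ is corrected in the second step, disturbed in the third, and corrected again in the fourth. Agent $4$ ends with $\hat h_4-\hat f_4=d_1+d_2+d_3+d_4=0$.
\end{example}

\begin{remark}[Equally Likely Candidates]
Candidates are informally described in \cite{gv} as equally likely. The walk gives this a precise meaning. The errors $e_I=\hat h_I-\hat f_I$ start at $h_I-f_I$, and a step $I\to J$ replaces $(e_I,e_J)$ by $(0,e_I+e_J)$. So for a fixed walk, $\mathbf T=\mathbf G-\mathbf R$ depends only on $\mathbf h-\mathbf f$, and
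\[
\View(\mathbf h,\mathbf R+\mathbf T)=\View(\mathbf f,\mathbf R)\qquad\text{for all }\mathbf R .
\]
Translation by $\mathbf T$ is thus a bijection between the executions that explain a view by $\mathbf f$ and those that explain it by $\mathbf h$.

This holds with any Abelian group in place of $\mathcal F$. If the $R_{I,J}$ are independent and uniform in $\mathbb Z/p\mathbb Z$ or $\mathbb R/\mathbb Z$, then $\mathbf R+\mathbf T$ has the same distribution as $\mathbf R$. The views under $\mathbf f$ and $\mathbf h$ are then identically distributed, which is Theorem~1 of \cite{gkc1} and Theorem~1 of \cite{gkc2}, respectively.

For real-valued functions, no fixed distribution of $\mathbf R$ achieves this equality. If $h_I(x)\ne f_I(x)$, the two distributions of agent $I$'s obfuscated value at $x$ differ by a nonzero shift, and no probability distribution on $\mathbb R$ is invariant under such a shift.
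\end{remark}

\subsection{Loss of Privacy}

Failure scenarios for poorly connected networks are given in \cite{gv}, and privacy within components is treated in \cite[Section~V]{gkc1} for modular sums. Using one walk per component gives the exact statement for function sharing.

\begin{theorem}\label{th:loss}
Fix any topology, coalition $\mathcal A$ and execution $(\mathbf f,\mathbf R)$. A candidate $\mathbf h$ can produce the same view if and only if $\sum_{I\in C}h_I=\sum_{I\in C}f_I$ for every connected component $C$ of $\mathcal G-\mathcal A$.
\end{theorem}

\begin{proof}
Sum Eq.~\ref{eq:obf} over $C$. Links inside $C$ cancel, and all other links at $C$ lead to adversaries, so
\begin{equation}\label{eq:comp}
\sum_{I\in C}\hat f_I=\sum_{I\in C}f_I+\sum_{I\in C}\ \sum_{J\in\mathcal N_I\cap\mathcal A}\bigl(R_{J,I}-R_{I,J}\bigr).
\end{equation}
The view therefore determines $\sum_{I\in C}f_I$, which proves necessity.

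Conversely, start with $\mathbf G=\mathbf R$ and apply Eq.~\ref{eq:step} in each component $C$ along a walk that visits all its agents. As before, only the final agent of each walk can be incorrect. Eq.~\ref{eq:comp}, applied to both executions, gives $\sum_{I\in C}\hat h_I=\sum_{I\in C}\hat f_I$, so that agent is correct too.
\end{proof}

Suppose that $\mathcal G$ is not $t$-admissible and that $\mathcal F$ contains some $g\neq0$. Some coalition of at most $t$ agents separates two good agents. Adding $g$ to the objective of one and subtracting it from that of the other yields a candidate which, by Theorem~\ref{th:loss}, the view excludes. So against a coalition that knows the obfuscated functions, the hypothesis of Theorem~\ref{th:main} is also necessary.

\section{Conclusion}

The privacy of function sharing rests on two facts. A good agent can pass any error to a good neighbor without being observed, and the errors sum to zero. One walk through the good agents collects all the errors at a single agent, where they cancel. This proves the theorem of Gade and Vaidya for every admissible group of functions and every admissible topology.

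\end{document}
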